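# Finding the Min-Cut Without Feedback — Coded Probes and the Limits of One Round Trip

Claude

*Autonomous unpublished manuscript*

## Abstract

Coded feedback locates a min-cut of an acyclic network in one round trip. In this paper, we ask whether the return trip is needed, and whether it could deliver a max-flow as well. We first show that a min-cut can be found with no feedback at all. If every link sends a few extra headers, one of which is a *coded probe*, then the names of the links of a min-cut appear at the destination as the eigenvalues of a matrix pencil. On a unit-rate acyclic network of size $N$ with min-cut value at most $k$, this takes $\mathcal O(k^5\log^3N)$ bits per link for any fixed error probability. The forward-only methods known to us need messages that are exponential in $k$ or polynomial in $N$. We then prove two lower bounds for randomized protocols. Without feedback, the particular cut found by coded feedback, the one closest to the destination, requires $\Omega(N)$ bits. In one round trip, even with unlimited feedback, setting up two edge-disjoint paths requires $N/2^{\mathcal O(k)}$ bits when $k\ge2$ such paths exist. Both bounds assume that nodes know only their incident links, and the hard networks contain nodes that cannot reach the destination.

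## 1 Introduction

In this paper, we study how much can be learned about a network from one pass of coded packets in each direction. With random linear network coding, the rank received by the destination equals the min-cut max-flow (**MCMF**) value with high probability [2]. A primal resource allocation algorithm also needs to know *which* links form a min-cut, because these links determine a subgradient [3]. Wang and Lin [1] obtain them by coded feedback. The destination inverts the received coding matrix, the result travels upstream through the transposed mixing matrices, and each edge tests the inner product of its forward and backward vectors. The outcome is the min-cut closest to the destination.

This method needs a reverse channel on every link, and every node must remember its mixing coefficients. The feedback is also specific to one destination. It is therefore natural to ask: *can the destination name a min-cut from forward traffic alone?*

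The existing tools give only expensive answers. Flooding the topology takes $\mathcal O(N\log N)$ bits per link. The iterative algorithm of Abboud et al. [4] computes the extremal cuts of size at most $k$ at a node from those at its neighbors. It can be read as a deterministic forward-only protocol, but its lists have length exponential in $k$. The algebraic algorithms of [5, 6] are polynomial in $k$, but they return only the value of the cut. In network tomography, subspaces observed at the nodes have been used to detect bottlenecks in peer-to-peer overlays [7], and Reed–Solomon network codes let a receiver name links that inject errors [8]. A min-cut link, however, commits no error, and it does not know that it is a bottleneck.

There is a second question in the opposite direction. The coded-feedback max-flow algorithm of [9] takes quadratic time, and [1] reaches one round trip by asking only for the cut. *Could one round trip also produce the flow?* Abbas and Jain [10] show that a single route discovery in an ad hoc network cannot be guaranteed to find all node-disjoint paths efficiently. We know of no lower bound on the message length of arbitrary randomized protocols for this task.

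Our contributions are the following.

- We give a forward-only algorithm with which the destination names a min-cut. It is exact for unit rates. For real rates it has an additive error that can be made as small as desired, given a bound on the number of links in some min-cut (Proposition 3). For unit rates, one pass serves all receivers at once (Proposition 7).
- We show that the closest min-cut cannot be named without feedback unless messages have $\Omega(N)$ bits, even when $\mathbf{MCMF}=1$ (Proposition 5).
- We show that one round trip with short forward messages cannot set up more than a single path on some networks whose **MCMF** value is $\Theta(\log N)$ (Proposition 6). Network coding attains the full rate on these networks with no setup.

The table lists the bits per link for unit-rate acyclic networks with $\mathbf{MCMF}\le k$ and a fixed error probability.

| Task | Forward only | One round trip |
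|---|---|---|
| Min-cut value | $\mathcal O(k\log N)$ [2] | $\mathcal O(k\log N)$ [2] |
| Some min-cut | $\mathcal O(k^5\log^3N)$, **new** | $\mathcal O(k\log N)$ [1] |
| Closest min-cut | $\Omega(N)$, **new** | $\mathcal O(k\log N)$ [1] |
| Two edge-disjoint paths ($k\ge2$) | — | at least $N/2^{\mathcal O(k)}$, **new** |

For fixed $k$, flooding shows that both lower bounds are tight up to a factor $\log N$.

## 2 System Model & The Main Idea

### 2.1 System Model

Let $G=(V,L)$ be a directed acyclic graph with a source $s$, which has no incoming links, and a destination $d$. Link $l$ has a rate $r_l\ge0$. A *cut* is a set of links that meets every $s$–$d$ path. We write $r(C)=\sum_{l\in C}r_l$, and $\mathbf{MCMF}(r)$ for the minimum of $r(C)$ over all cuts. The indicator vector of $C$ is $\mathbf 1_C$.

All nodes know a bound $N\ge|V|,|L|$ and the parameters of the protocol. Nodes have distinct names in $\{1,\dots,N\}$, and a link is named by its two endpoints. About the topology, a node knows only the names and rates of its incident links.

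In a *forward pass*, each node waits for one message on every incoming link and then sends one message on every outgoing link. A *forward-only* protocol consists of a forward pass, after which $d$ produces the output. A *round trip* is a forward pass followed by the analogous pass on the reversed links. Computation within a node is not charged.

### 2.2 The Main Idea

A link belongs to every min-cut exactly when a small increase in its capacity increases the max-flow. We test all links at once by giving each of them an *infinitesimal* extra packet, which is recorded in separate header fields and is scaled by the name of the link. The destination can cancel the contribution of every link whose extra packet would not have helped. The surviving names can then be separated by an eigenvalue computation, as in the matrix pencil method of spectral estimation [11].

This fails when min-cuts are tied, since then it may be that no single link helps. We break ties by randomly perturbing the number of packets on each link. The usual isolation lemma [12] would require a perturbation range of order $|L|$, which would be as costly as flooding. Geometrically distributed perturbations need a range of only $\mathcal O(k\log N)$.

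## 3 Naming a Min-Cut Using Coded Probes

### 3.1 Packets and Probes

In this section, each link $l$ has a positive integer capacity $c_l$. We work over $\mathrm{GF}(2^b)$ with $2^b\ge N^2$, and we identify the name of $l$ with a field element $\alpha_l$. Link $l$ carries $c_l$ *ordinary packets* and one *probe*. Only headers matter for our purposes. A header $(m,m',m'')$ consists of three row vectors of length $n$, the first of which is the usual global coding vector. The source behaves as if it had received the $n$ headers $(e_i,0,0)$, where $e_1,\dots,e_n$ are the unit vectors.

**Definition.** The capacity vector $c$ is *stable with cut $C$* if $C$ is a min-cut for $c+\mathbf 1_C$.

In this case every cut $C'$ satisfies
$$c(C')\ge c(C)+|C\setminus C'|.\tag{1}$$
Since all capacities are positive, $C$ is the unique min-cut for $c$.

### 3.2 A Coded-Probe Min-Cut Algorithm

**§ Send Coded Probes** (at node $v$, for each outgoing link $l$)

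1. Form $c_l+1$ linear combinations of all received headers, probes included, with independent uniform coefficients.
2. Send the first $c_l$ combinations as ordinary packets.
3. Let $w_l$ be the first block of the last combination. Send the probe $(0,\;w_l,\;\alpha_lw_l)$.

**§ Read The Cut** (at $d$)

1. Stack all received headers into a matrix $[M\;\;M'\;\;M'']$.
2. Let the rows of $Y$ be a basis of the left null space of $M$, and the columns of $Z$ a basis of its right null space.
3. Compute $P=YM'Z$ and $Q=YM''Z$. If $P=0$, **return** the empty set.
4. Choose a nonsingular submatrix $P_0$ of $P$ of maximum size. Let $Q_0$ be the submatrix of $Q$ in the same position.
5. **return** the links whose names are roots of $\det(Q_0-xP_0)$.

As an example, consider the path $s\to v\to d$ with link names $\alpha,\beta$, capacities $1,2$, and $n=2$. Suppose that $s$ sends the packet $(e_1,0,0)$ and the probe $(0,e_2,\alpha e_2)$. Suppose that $v$ sends the packets $(e_1,0,0)$ and $(e_1,e_2,\alpha e_2)$ and the probe $(0,e_1,\beta e_1)$. Multiplying by $Y$ cancels the first block and leaves $(e_2,\alpha e_2)$ and $(e_1,\beta e_1)$. Multiplying by $Z$ removes $e_1$. What remains is the pair $(1,\alpha)$, which names the bottleneck.

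**Proposition 1 (Correctness for Stable Capacities)** *Suppose that $c$ is stable with cut $C$ and that $n\ge c(C)+|C|$. With probability at least $1-nN2^{-b}$, the algorithm returns $C$ and $\operatorname{rank}M=c(C)$.*

*Proof:* We first express $M'$ and $M''$ as sums over the links. We then compare $M$ with the matrices that would be received if some probes were real packets.

Let $a_l$ be the column vector received by $d$ when the probe on $l$ carries the scalar $1$, all other probes and all source inputs carry $0$, and ordinary packets are mixed with the chosen coefficients. By linearity,
$$M'=\sum_{l\in L}a_lw_l,\qquad M''=\sum_{l\in L}\alpha_l\,a_lw_l.\tag{2}$$

For $L'\subseteq L$, let $A_{L'}$ have columns $a_l$ and let $W_{L'}$ have rows $w_l$, for $l\in L'$. Consider the code with the same coefficients in which the probes on $L'$ are promoted to ordinary packets and the other probes carry zero. The matrix $X$ of coding vectors of the promoted packets satisfies $X=W_{L'}+\Gamma X$. Here $\Gamma$ records the transfer from one promoted packet to another, and it is strictly triangular because $G$ is acyclic. The destination would therefore receive
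$$M_{L'}=M+A_{L'}(I-\Gamma)^{-1}W_{L'}.\tag{3}$$

This is the transfer matrix of a random linear network code for the capacities $c+\mathbf 1_{L'}$. Hence, as in [2],
$$\operatorname{rank}M_{L'}\le\mathbf{MCMF}(c+\mathbf 1_{L'}).\tag{4}$$
If the right-hand side is at most $n$, equality holds with probability at least $1-nN2^{-b}$. Indeed, routing along a max-flow shows that some minor of that order is a nonzero polynomial in the coefficients. Its degree is at most $nN$, and the Schwartz–Zippel lemma applies.

Let $\mu=c(C)$. For the rest of the proof, assume that equality holds in (4) for $L'=C$, so that $\operatorname{rank}M_C=\mu+|C|$. We establish two properties.

- **Property 1:** $\operatorname{rank}M=\mu$, the matrix $YA_C$ has full column rank, and $W_CZ$ has full row rank.

By (3), the column space of $M_C$ lies in that of $[M\;\;A_C]$. By (4), $\operatorname{rank}M\le\mu$. Since $A_C$ has only $|C|$ columns, we must have $\operatorname{rank}M=\mu$, and the columns of $A_C$ must be independent modulo the column space of $M$. That space is the kernel of $Y$. The same argument applied to rows gives the claim for $W_CZ$.

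- **Property 2:** If $\operatorname{rank}M=\mu$ and $l\notin C$, then $Ya_l=0$ or $w_lZ=0$.

Otherwise $a_l$ lies outside the column space of $M$, and $w_l$ lies outside its row space. Then $M_{\{l\}}=M+a_lw_l$ has rank $\mu+1$. But $C$ is a cut of value $\mu$ for $c+\mathbf 1_{\{l\}}$, which contradicts (4).

Let $\Delta=\operatorname{diag}(\alpha_l:l\in C)$. Property 2 and (2) give
$$Q-xP=(YA_C)(\Delta-xI)(W_CZ),\qquad P=(YA_C)(W_CZ).\tag{5}$$
By Property 1, $P$ has rank $|C|$. In particular, the output is correct if $C$ is empty. Otherwise, restricting (5) to the rows and columns of $P_0$ makes all three factors square, and so
$$\det(Q_0-xP_0)=\det P_0\cdot\prod_{l\in C}(\alpha_l-x).$$
*Q.E.D.*

## 4 Combining Coded Probes with Random Padding

We now return to arbitrary rates $r$. Assume that *some* min-cut for $r$ has at most $k$ links, where $k\ge1$, and that $\mathbf{MCMF}(r)\le R$. Fix an error probability $\delta\in(0,1)$ and a positive integer granularity $D$, and set
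$$\rho=1-\frac{\delta}{8k},\qquad K=1+\left\lceil\frac{8k}{\delta}\ln\frac{4N}{\delta}\right\rceil,\qquad n=\lceil DR\rceil+2k(K+1).$$
Let $b$ be the smallest integer with $2^b\ge\max\{N^2,\,2nN/\delta\}$.

**§ The Main Algorithm**

1. The tail of each link $l$ independently draws $g_l$ with $\Pr(g_l=j)=(1-\rho)\rho^j$ for $j\ge0$. It sets
$$c_l=\lceil Dr_l\rceil+2K-1-\min\{g_l,K-1\}.$$
2. Run Send Coded Probes and Read The Cut.
3. **return** the resulting link set and the value $\hat x=\operatorname{rank}(M)/D$.

The additional packets are headers without payload. The algorithm is a single forward pass, in which link $l$ carries at most $Dr_l+2K+1$ headers of $3nb$ bits each.

**Lemma 2 (Random Padding)** *Every min-cut $C$ for $c$ satisfies $|C|\le2k$ and*
$$\mathbf{MCMF}(r)\le r(C)\le\frac{c(C)}{D}\le\mathbf{MCMF}(r)+\frac{2kK}{D}.\tag{6}$$
*Moreover, $c$ is stable with probability at least $1-\delta/2$.*

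*Proof:* We always have $Dr_l+K\le c_l\le Dr_l+2K$. Let $C_0$ be a min-cut for $r$ with at most $k$ links. Then
$$D\,\mathbf{MCMF}(r)+K|C|\le Dr(C)+K|C|\le c(C)\le c(C_0)\le D\,\mathbf{MCMF}(r)+2kK.$$
This gives $|C|\le2k$ and (6).

For stability, we adapt the injection in Ta-Shma's proof of the isolation lemma [13]. Write $c(g)$ for the capacities produced by $g$. Let $\Omega$ be the set of vectors $g$ whose entries are all at most $K-2$. Then
$$\Pr(\Omega)\ge1-N\rho^{K-1}\ge1-\delta/4.$$
For each $g\in\Omega$, choose a min-cut $C(g)$ for $c(g)$, and let $\varphi(g)=g+\mathbf 1_{C(g)}$. We have $c(\varphi(g))=c(g)-\mathbf 1_{C(g)}$, so $c(\varphi(g))$ is stable with cut $C(g)$. By (1), $C(g)$ is the unique min-cut for $c(\varphi(g))$. Hence $\varphi(g)$ determines $g$, and $\varphi$ is injective.

The probability of the vector $\varphi(g)$ is $\rho^{|C(g)|}$ times that of $g$. Summing over $\Omega$, we obtain
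$$\Pr(c\text{ is stable})\ge\rho^{2k}\Pr(\Omega)\ge(1-\delta/4)^2\ge1-\delta/2.$$
*Q.E.D.*

**Proposition 3 (A Min-Cut Without Feedback)** *Suppose that some min-cut has at most $k$ links and that $\mathbf{MCMF}(r)\le R$. With probability at least $1-\delta$, the Main Algorithm returns a cut $C$ with at most $2k$ links and a value $\hat x$ such that*
$$\mathbf{MCMF}(r)\le r(C)\le\hat x\le\mathbf{MCMF}(r)+2kK/D.$$
*In particular, for unit rates and $\mathbf{MCMF}\le k\le N$, the choice $R=k$ and $D=2kK+1$ gives an exact min-cut. For fixed $\delta$, it uses $\mathcal O(k^5\log^3N)$ bits per link.*

*Proof:* By Lemma 2, every min-cut $C$ for $c$ has $c(C)+|C|\le n$. The first claim thus follows from Lemma 2 and Proposition 1, each of which fails with probability at most $\delta/2$.

For unit rates, $r(C)$ is an integer smaller than $\mathbf{MCMF}+1$, so $C$ is a min-cut. Finally, $K=\mathcal O(k\log N)$, $D=\mathcal O(k^2\log N)$, $n=\mathcal O(k^3\log N)$ and $b=\mathcal O(\log N)$. *Q.E.D.*

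*Remark:* The output is an approximate subgradient for the allocation problem of [1, 3]. Let $U$ be a concave utility with $0\le U'\le M_0$. For every rate vector $r'$, we have $\mathbf{MCMF}(r')\le r'(C)$. Taking the tangent of $U$ at $\hat x$ and using Proposition 3 then gives
$$U(\mathbf{MCMF}(r'))\le U(\mathbf{MCMF}(r))+U'(\hat x)\,\mathbf 1_C\cdot(r'-r)+2kKM_0/D.$$
To act on this information, the destination need only return $\hat x$ and at most $2k$ names to the source, by any route. The source can announce them in its next pass.

## 5 Lower Bounds

In this section, all rates are $1$ and each forward message consists of $B\ge1$ bits. Protocols may be nonlinear and may use shared randomness. Since our hard networks are drawn from a fixed distribution, we may fix that randomness by averaging and treat the protocol as deterministic.

### 5.1 Networks with a Hidden Split

The idea is to let several routes share a prefix and then separate, at a point that none of them can recognize from the forward messages. The construction has five parameters: $k$ lanes indexed by $\mathbb Z_k$, a pool size $\nu$, a subset size $u$, a depth $h$, and a number of stages $J$. Let $\kappa=\binom{\nu}{u}$.

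A *cell* has one *hub*, $\nu$ *pool nodes*, and $\nu k$ *relays*. The hub has a link to each pool node $a\in\{1,\dots,\nu\}$. Pool node $a$ has a link to relay $(a,\ell)$ for every lane $\ell$.

Stage $j\in\{1,\dots,J\}$ joins two *junction* nodes $v_{j-1}$ and $v_j$. Its layer $0$ is a single cell with hub $v_{j-1}$. Each of the layers $1,\dots,h-1$ has one possible cell in each lane. Layer $h$ has one hub in each lane, with a single link to $v_j$. Node names are fixed in advance according to these positions.

A *route* is a sequence $(\ell_i,X_i)_{i=1}^h$, where $\ell_i$ is a lane and $X_i$ is a $u$-subset of the pool. It starts at the cell of layer $0$. Its $i$-th step adds a link from each relay $(a,\ell_i)$, $a\in X_i$, of the current cell to the hub of layer $i$ in lane $\ell_i$.

Independently in each stage, we draw $k$ routes, indexed by $\beta\in\mathbb Z_k$, as follows.

1. Draw a uniform *split time* $t\in\{1,\dots,h\}$ and independent uniform lanes $\sigma_1,\dots,\sigma_h$.
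2. For $i<t$, all routes use the lane $\sigma_i$ and one common uniform subset $X_i$.
3. For $i\ge t$, route $\beta$ uses the lane $\sigma_i+\beta$ and its own independent uniform subset $X_i^\beta$.

The network consists of the visited cells, the hubs of layer $h$, the junctions, and the links just described. Relays that no route uses have no outgoing link. All routes leave the same *split cell* at step $t$, and they do not meet again before $v_j$.

For stage $j$, let $\Theta_j=(t,\sigma_1,\dots,\sigma_h,X_1,\dots,X_{t-1})$ and $U_j^\beta=(X_t^\beta,\dots,X_h^\beta)$. Let $\mathsf m_j$ be the $k$ forward messages that enter $v_j$. Let $T=(\Theta_j,\mathsf m_j)_{j=1}^J$. The following lemma is proved in Appendix A.

**Lemma 4** *Given $T$, the variables $U_j^\beta$ are mutually independent. Let $\pi_j^\beta$ be the conditional law of $X_t^\beta$ in stage $j$ given $T$. Its total variation distance $\epsilon_j^\beta$ from the uniform law satisfies $\mathbf E[(\epsilon_j^\beta)^2]\le B/(2h)$.*

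### 5.2 The Closest Min-Cut

When $\mathbf{MCMF}=1$, the closest min-cut of [1] is the last link that lies on every $s$–$d$ path.

**Proposition 5** *Suppose that a forward-only protocol names the closest min-cut with probability at least $2/3$ on every unit-rate acyclic network with size bound $N$ and $\mathbf{MCMF}=1$. Then $B\ge N/600$.*

*Proof:* We may assume $N\ge16$. Take $k=\nu=2$, $u=J=1$ and $h=\lfloor N/16\rfloor\ge N/32$. Let $d=v_1$, and add a source $s$ with a single link to $v_0$. There are at most $16h$ names and at most $16h$ links.

If $X_t^0=X_t^1=\{a\}$, the closest min-cut is the link from the hub of the split cell to pool node $a$. Otherwise, it is the link that enters this hub. A correct output therefore reveals whether $X_t^0=X_t^1$, since only in that case does the link end at a pool node.

Given $T$, the output is fixed. By Lemma 4, the conditional probability that $X_t^0=X_t^1$ is within $\epsilon_1^0$ of $1/2$. The success probability is thus at most $1/2+\sqrt{B/(2h)}$, and so $B\ge h/18\ge N/576$. *Q.E.D.*

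### 5.3 Two Paths in One Round Trip

We now allow a round trip with feedback messages of *unlimited* length. At the end, every node marks some of its outgoing links. The protocol *succeeds* if the marked links form the union of two or more edge-disjoint $s$–$d$ paths. Nothing is lost by letting the tail of a link decide, because the head can send its own decision in the feedback. A single path is easily marked with one-bit messages.

**Proposition 6** *Let $k\ge2$. Suppose that a one-round-trip protocol succeeds with probability at least $1/2$ on every unit-rate acyclic network with size bound $N$ and $\mathbf{MCMF}=k$. Then*
$$B\ge\frac{N}{33\,k^6\,2^{8k}}.$$

For example, when $k=\lfloor(\log_2N)/16\rfloor$, marking even two of the $k$ available paths requires $N^{1/2-o(1)}$ bits, whereas naming a min-cut requires only polylogarithmically many.

*Proof:* The intuition is that two routes must pick different pool nodes of the split cell, while neither knows which nodes the other can use. They collide with a small probability in each stage, and many stages make a collision likely.

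Take $\nu=2k-1$ and $u=k$, so that $\kappa\le4^{k-1}$. Let $s=v_0$, $d=v_J$, and
$$\eta_0=(4k\kappa)^{-2},\qquad J=1+4/\eta_0,\qquad h=\lfloor N/(4k^3J)\rfloor.$$
A cell has at most $4k^2$ nodes and at most $4k^2$ links, counting those that leave its relays. The network therefore respects the size bound. If $h=0$, the claimed bound is below $1$, so assume $h\ge1$.

The **MCMF** value is $k$. Indeed, $d$ has $k$ incoming links, the common part of each stage carries $k$ paths, and at the split we can greedily choose distinct elements from the $k$ sets $X_t^\beta$.

Suppose that $B\le h/(16k\kappa^2)$. Call stage $j$ *good* if every $\pi_j^\beta$ gives every $k$-subset a probability of at least $1/(2\kappa)$. This depends only on $T$. By Lemma 4 and Markov's inequality, a stage fails to be good with probability at most $2k\kappa^2B/h\le1/8$. Hence, with probability at least $3/4$, at least half of the stages $1,\dots,J-1$ are good.

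Fix $j<J$. Let $p$ be the number of outgoing links marked by $v_j$. Let $S^\beta\subseteq X_t^\beta$ be the set of those $a$ for which relay $(a,\sigma_t+\beta)$ of the split cell marks its outgoing link. Success implies the event
$$\mathcal E_j:\quad p\ge2,\quad |S^\beta|\le1\text{ for all }\beta,\quad \sum_\beta|S^\beta|=p,\quad\text{and the }S^\beta\text{ are pairwise disjoint}.$$
This is because every $s$–$d$ path passes through $v_j$, each route has a single exit link, and each pool node has a single incoming link.

Now condition on $T$ and on all $U_{j'}^\beta$ with $j'>j$. This fixes $p$, the feedback sent by $v_j$, and the forward messages into the relays of the split cell. The set $S^\beta$ is then a function of $U_j^\beta$ alone. By Lemma 4, these sets are independent, and $X_t^\beta$ still has law $\pi_j^\beta$.

> **Claim:** If stage $j$ is good, the conditional probability $\eta$ that $\mathcal E_j$ fails is at least $\eta_0$.

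Suppose that $\eta<\eta_0$. Then $p\ge2$, and the independent integers $|S^\beta|$ add up to $p$ with probability at least $1-\eta$. Conditioning on all but one of them shows that each $|S^\beta|$ takes some value $z_\beta$ with probability at least $1-\eta$. Since $(k+1)\eta<1$, some outcome in $\mathcal E_j$ has $|S^\beta|=z_\beta$ for all $\beta$. Hence at least two routes have $z_\beta=1$.

Consider such a route. For every $k$-subset $X$ of the pool,
$$\Pr(X_t^\beta=X,\;S^\beta\ne\emptyset)\ge\frac1{2\kappa}-\eta\ge\frac1{4\kappa}.$$
Thus $X$ contains an element $a$ with $\Pr(a\in S^\beta)\ge1/(4k\kappa)$. Call such an element *popular* for $\beta$. The popular elements meet every $k$-subset of a pool of size $2k-1$, so there are at least $k$ of them. Consequently, the two routes have a popular element in common. By independence, both select it with probability at least $\eta_0$. In that case $\mathcal E_j$ fails, which contradicts $\eta<\eta_0$ and proves the claim.

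The event $\mathcal E_j$ is determined by $T$ and the variables $U_{j'}^\beta$ with $j'\ge j$. We may therefore reveal the stages from the last to the first and apply the claim at each good stage. The success probability is at most
$$\frac14+(1-\eta_0)^{2/\eta_0}\le\frac14+e^{-2}<\frac12.$$

It follows that $B>h/(16k\kappa^2)$. Using $h\ge N/(8k^3J)$ and $J\le65k^2\kappa^2$, we obtain $B>N/(8320\,k^6\kappa^4)$. The result follows from $\kappa^4\le2^{8k}/256$. *Q.E.D.*

## 6 Discussions

### 6.1 Multicast Sessions

The forward pass does not depend on the destination, so any node can run Read The Cut on the headers it receives. To make all nodes succeed together, we let each node recognize a successful run.

**Proposition 7** *For unit-rate acyclic networks and $k\le N$, there is a forward-only protocol with $\mathcal O(k^5\log^4N)$ bits per link such that, with probability at least $1-1/N$, every node $v\ne s$ whose $s$–$v$ min-cut value is at most $k$ names an $s$–$v$ min-cut.*

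*Proof:* Use the unit-rate parameters of Proposition 3 with $\delta=1/2$. Enlarge the field to size $N^\gamma$ or more, for a sufficiently large constant $\gamma$. Let $\mathcal N$ be the set of possible pairs (link name, capacity), encoded as field elements. Its size is polynomial in $N$.

The source draws a uniform polynomial $H$ of degree at most $2k$ and passes it downstream. Link $l$ uses $\alpha_l=H(l,c_l)$. Nodes that are unreachable from $s$ send only zeros and do not need $H$. Node $v$ lists all $y\in\mathcal N$ with
$$\operatorname{rank}(Q-H(y)P)<\operatorname{rank}P.$$
It *accepts* the list if the listed capacities add up to $\operatorname{rank}M$.

Fix such a node $v$, and let $C$ be an $s$–$v$ min-cut for $c$. Then $|C|\le2k$ by Lemma 2. Except with probability $nN2^{-b}$, we have $\operatorname{rank}M=c(C)$. In that case Property 2 applies, since its proof does not use stability. Hence $P$ and $Q$ depend on $H$ only through the pairs $(l,c_l)$ with $l\in C$, and $\operatorname{rank}P\le2k$.

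Condition on the capacities and the mixing coefficients. For any other $y\in\mathcal N$, the value $H(y)$ is uniform and independent of $(P,Q)$. At most $2k$ values of $x$ make $\operatorname{rank}(Q-xP)$ smaller than $\operatorname{rank}P$, since each of them is a root of $\det(Q_0-xP_0)$. Thus, except with probability $2k|\mathcal N|2^{-b}$, only pairs belonging to $C$ are listed. Capacities are positive, so an accepted list then equals $C$. By (6), $C$ is a min-cut of the original network.

Conversely, if $c$ is stable for $v$ and Property 1 holds, then (5) shows that every pair belonging to $C$ is listed. Each run is therefore accepted with probability at least $1/2$. Perform $\lceil3\log_2N\rceil$ independent runs in parallel, and let each node output its first accepted list. A union bound over nodes and runs completes the proof. *Q.E.D.*

### 6.2 Limitations

Where reverse channels are available and there is a single destination, coded feedback uses much shorter messages than our algorithm. We do not claim that the exponent $5$ is optimal.

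The lower bounds of Section 5 use relays that cannot reach $d$. Such nodes are present whenever the network has not been pruned to one destination. Our proofs do not cover networks that have been pruned in advance, or fractional routing. We also leave open whether a constant number of round trips with $\mathrm{poly}(k,\log N)$ bits per link can find a max-flow.

## 7 Conclusion

In a unit-rate acyclic network, *forward traffic alone can name a min-cut*, with messages polynomial in the cut value and in $\log N$. The coded probes reveal the links that lie in every min-cut, and random padding makes these links form a whole cut. Feedback is still needed to find the closest min-cut with short messages. When nodes know only their incident links, one round trip with short messages does not suffice to set up two edge-disjoint paths. This gives a precise sense in which network coding has an advantage over routing even for a single unicast session.

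## A Proof of Lemma 4

We use the chain-rule argument that is standard for the augmented indexing problem [14]. The forward messages along a route depend only on nodes upstream of them. The hubs and pool nodes of a cell have the same outgoing links whether or not the routes split there. A relay sees only its own links. Hence the message that route $\beta$ delivers to $v_j$ has the form
$$\mathsf m_j^\beta=f_j(\mathsf m_{j-1},\ell^\beta,X^\beta),$$
where $(\ell^\beta,X^\beta)$ is the route, $\mathsf m_0$ is fixed, and *the function $f_j$ does not depend on $t$*.

Given all the $\Theta_j$, the variables $U_j^\beta$ are independent. Prescribing the values of all the $\mathsf m_j$ imposes one condition for each pair $(j,\beta)$, and that condition involves only $U_j^\beta$. These variables therefore remain independent given $T$. Moreover, the law of $U_j^\beta$ given $T$ is its law given $(\Theta_j,\mathsf m_{j-1},\mathsf m_j^\beta)$.

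Fix $j$ and $\beta$, and condition on $\mathsf m_{j-1}$, which is independent of stage $j$. Write $(\ell,X)$ for the route and $\mathsf m$ for its message. The route is uniform and independent of $t$, and $\Theta_j$ carries the same information as $(t,\ell,X_{<t})$. Measured in nats, the expected divergence of $\pi_j^\beta$ from the uniform law is
$$I(X_t;\mathsf m\mid t,\ell,X_{<t})=\frac1h\sum_{i=1}^hI(X_i;\mathsf m\mid\ell,X_{<i})=\frac1hI(X;\mathsf m\mid\ell)\le\frac Bh.$$
By Pinsker's inequality, the divergence is at least $2(\epsilon_j^\beta)^2$. *Q.E.D.*
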